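# Training overlap and Wald inference with convergent learners: sharp conditions under independent masking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A residual-corrected estimator of a panel mean is known to be asymptotically normal, with a consistent residual variance, when its predictions converge to a deterministic reference and are cross-fitted with a fixed number of folds. We determine how far the fold requirement can be relaxed. Outcomes and predictions are bounded, predictions converge in mean square, and the reference covariance has a limit. Households are observed independently with known probabilities bounded away from zero and one. Each prediction need exclude only its own household, provided an overlap index tends to zero. If the index does not vanish and the limiting covariance is nonzero, some learner that is at least as close to the reference and at least as stable in mean square has an undercovering Wald interval. For arbitrary household-specific training sets, the criterion becomes a convex program over groups of households that train on one another. This gives a necessary and sufficient condition on the training sets for the limit to hold for every convergent learner. It also determines how much data must be withheld at given prediction tolerances. The necessity statements concern classes of learners, not each individual learner.

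## 1 Introduction

Excluding a household from the fit that predicts its outcome makes a residual-corrected estimator unbiased under independent masking. It does not make the usual standard error correct. Two households can each influence the other's prediction, and the resulting covariances can accumulate even when every prediction converges. Cross-fitting limits this accumulation by withholding a whole fold. We ask which exclusions are needed.

The starting point is Theorem B.1 of *Target-preserving diagnostics*, cited below as TPD. That theorem gives a normal limit and variance consistency for bounded task predictions that converge to a deterministic reference. It requires a fixed number of folds, each excluded in full from its own fit, and a fixed number of generated draws. We remove these requirements and retain its other assumptions.

The replacement is an overlap index, which measures how much the errors of different households involve the same groups of observation indicators. A vanishing index gives the conclusion of TPD's theorem, together with convergence of the scaled mean squared error (MSE). A converse shows that no hypothesis consisting of upper bounds on mean-square distance from the reference and mean-square sensitivity to refitting can be weaker.

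The index also determines which training sets may be used. Call a group of households mutual if each member's training set contains all the others. Convergence alone suffices for every learner exactly when there are uniformly integrable household weights whose reciprocals sum to at most one over each mutual group. For ordinary folds, this is a condition on the square roots of the fold sizes. Ordinary folds also withhold more than their guarantee requires. Half of each evaluation fold can be returned to training without changing the criterion, and this saving is optimal for equal folds and equal tolerances.

Several sufficient conditions are already available. The estimator is the model-assisted form reviewed by Breidt and Opsomer (2017), and the fold-by-fold argument is familiar from Chernozhukov et al. (2018). Lu et al. (2025) and An et al. (2026) develop design-based cross-fitting for certain dependent designs with a fixed number of folds. Wu and Gagnon-Bartsch (2018) identify the pairwise covariance terms of a leave-one-out estimator, while sequential fitting avoids such terms (Luedtke and van der Laan, 2016).

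The closest results are those of Bayle et al. (2020) for cross-validation. They allow a growing number of folds under either a convergence rate tied to that number or a replace-one stability condition. Velez (2024) also treats many folds under a stability condition. The counterparts here of both conditions of Bayle et al. imply ours, and Section 3.3 gives a learner that satisfies ours and neither of theirs. Fava (2026) addresses a different conclusion: a normal limit with a corrected variance, under a locality condition, for fits that need not converge.

The proofs use the orthogonal expansion of Hoeffding (1948) and Efron and Stein (1981). The counterexamples adapt parity strategies from hat-guessing games (Butler et al., 2008). The weight constraints define the fractional vertex-packing polytope, which also appears in graph entropy (Csiszár et al., 1990). The bound on withheld data uses the random-order proof of the Caro–Wei and Turán inequalities (Alon and Spencer, 2016). Our contribution is the criterion, its converse and its solution for arbitrary training sets.

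Section 2 defines the estimator and the index. Section 3 gives the limit and its converse, Section 4 treats the choice of training sets, and Section 5 concludes. The appendices contain the longer proofs.

## 2 Panels, predictions and refitting

### 2.1 The estimator and standing conditions

For each $H$, let $q_1,\dots,q_H\in\mathbb R^d$ be deterministic outcomes with mean $\theta_F$, where $d$ is fixed. The masks $R_h$ are independent Bernoulli$(p_h)$ variables with $\varepsilon_p\le p_h\le1-\varepsilon_p$ for a constant $\varepsilon_p>0$. Put $w_h=(1-p_h)/p_h$ and $\bar w=\max_hw_h$. The estimator and its raw variance are

$$
T_R(m)=\frac1H\sum_h\Big\{m_h+\frac{R_h}{p_h}(q_h-m_h)\Big\},\qquad
\hat V_R(m)=\frac1{H^2}\sum_hR_h\frac{1-p_h}{p_h^2}(q_h-m_h)(q_h-m_h)^\top .
$$

Let $W$ be training randomization independent of the masks. Since the panel is deterministic, a fitted task map $\hat f_h:(0,1)\to\mathbb R^d$ is a measurable function of $(R,W)$. We require that it not depend on $R_h$. Let $f_h^0$ be a deterministic reference map, and let the $U_{hl}$ be independent uniforms, independent of $(R,W)$. For any integer $M=M_H\ge1$, set

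$$
m_h^*=M^{-1}\sum_{l=1}^M\hat f_h(U_{hl}),\qquad m_h^0=M^{-1}\sum_{l=1}^Mf_h^0(U_{hl}).
$$

Write $\hat c_h=E_U\hat f_h(U)$, $c_h^0=E_Uf_h^0(U)$ and $C_h^0=\operatorname{Cov}_Uf_h^0(U)$, where $U$ is a fresh uniform. Maps constant in $U$ cover exact integration and direct prediction.

As in TPD, the outcomes, fitted maps and references are bounded uniformly in $h$ and $H$, and

$$
\mathcal E_H=\frac1H\sum_hE_U\|\hat f_h(U)-f_h^0(U)\|^2\to_P0,\qquad
\Omega_H=\frac1H\sum_hw_h\Big\{(q_h-c_h^0)(q_h-c_h^0)^\top+\frac{C_h^0}M\Big\}\to\Omega .
\tag{2.1}
$$

Boundedness gives $\epsilon_H:=E\mathcal E_H\to0$. The panels, probabilities, references and draw counts are held fixed throughout. A *learner* means a sequence of fitted maps satisfying the conditions of this subsection. Its uniform bound and its randomization may depend on the learner. The conclusion under study is

$$
\sqrt H\{T_R(m^*)-\theta_F\}\Rightarrow N_d(0,\Omega),\qquad H\hat V_R(m^*)\to_P\Omega .
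\tag{2.2}
$$

### 2.2 Sensitivity and overlap

For a set $B$ of households, obtain $R^B$ by redrawing the masks in $B$ independently. Define

$$
a_h^2=E\|\hat c_h-c_h^0\|^2,\qquad
s_h(B)=\tfrac12E\|\hat c_h(R,W)-\hat c_h(R^B,W)\|^2 .
\tag{2.3}
$$

These measure distance from the reference and sensitivity to refitting. By Jensen's inequality, $\bar a^2:=H^{-1}\sum_ha_h^2\le\epsilon_H$.

The products $\chi_S=\prod_{i\in S}(R_i-p_i)/\sqrt{p_i(1-p_i)}$ form an orthonormal basis for functions of the masks. Because $\hat c_h$ excludes $R_h$, we can write

$$
\hat c_h-c_h^0=\sum_{S\ni h}\beta_{hS}(W)\,\chi_{S\setminus h},\qquad
y_{hS}=\{E\|\beta_{hS}(W)\|^2\}^{1/2},
$$

with $y_{hS}=0$ when $h\notin S$. Parseval's identity gives

$$
a_h^2=\sum_Sy_{hS}^2,\qquad s_h(B)=\sum_{S:\,(S\setminus h)\cap B\ne\emptyset}y_{hS}^2 .
\tag{2.4}
$$

The *overlap index* is

$$
\kappa_H=\frac1H\sum_S\Big(\sum_{h\in S}y_{hS}\Big)^2 .
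\tag{2.5}
$$

Inclusion–exclusion in (2.4) shows that the quantities (2.3) determine $\kappa_H$. The diagonal terms of (2.5) sum to $\bar a^2$. The other terms arise when two households use the same set $S$, which requires each prediction to depend on the other household's mask.

## 3 A limit without folds

### 3.1 Normality and variance calculation

The first result replaces the fold structure by a condition on the index.

**Theorem 3.1 (Limit under vanishing overlap).** *Under the conditions of Section 2.1, $T_R(m^*)$ is unbiased and $H\hat V_R(m^*)\to_P\Omega$. For every $H$,*

$$
H\,E\|T_R(m^*)-T_R(m^0)\|^2\le\bar w(\kappa_H+\epsilon_H/M),
\tag{3.1}
$$

$$
H\,\big\|\operatorname{Cov}\{T_R(m^*)\}-E\hat V_R(m^*)\big\|_{\rm op}\le\bar w(\kappa_H-\bar a^2).
\tag{3.2}
$$

*If $\kappa_H\to0$, then (2.2) holds and $H\operatorname{Cov}\{T_R(m^*)\}\to\Omega$. Each fixed contrast with positive limiting variance then has an asymptotically exact Wald interval.*

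Appendix A gives the proof. With $K$ folds, Section 3.3 shows that $\kappa_H\le K\epsilon_H$, so the theorem contains TPD's Theorem B.1. The two finite-sample bounds do not use (2.1). The two-household example in TPD's Appendix B.5 attains (3.2), with both sides equal to $1/4$.

### 3.2 Why mean-square conditions cannot do better

Say that a learner $f'$ is *dominated* by $\hat f$ if $a'_h\le a_h$ and $s'_h(B)\le s_h(B)$ for every $H$, $h$ and $B$. Its task means are then at least as close to the reference and at least as stable under every redrawing of masks.

**Theorem 3.2 (Converse).** *Let $e$ be a unit vector with $e^\top\Omega e>0$. If a learner has $\limsup_H\kappa_H>0$, it dominates a learner whose nominal $1-\alpha$ Wald interval for $e^\top\theta_F$ satisfies*

$$
\liminf_H\Pr(\text{the interval covers }e^\top\theta_F)<1-\alpha
$$

*for every $0<\alpha<1$. If $\kappa_H\to\infty$, this coverage tends to zero.*

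Appendix B constructs the learner. Its raw variance still converges to $\Omega$ after scaling, but its estimate contains an additional error that the raw variance misses.

Suppose that $\Omega\ne0$, and consider any class of learners that contains every learner dominated by one of its members. The two theorems give

$$
\text{(2.2) holds throughout the class}\iff\kappa_H\to0\text{ throughout the class}.
\tag{3.3}
$$

Upper bounds on any increasing functions of the quantities (2.3) define such a class. They include convergence rates and replace-one or replace-a-fold stability. They also include exclusion from training, which sets a sensitivity to zero. Any combination of these assumptions that guarantees (2.2) therefore implies the hypothesis of Theorem 3.1. An individual learner can still satisfy (2.2) with a large index, for example through cancellations that (2.3) does not record.

### 3.3 Reciprocal sensitivity between folds

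The index can be bounded without calculating the expansion. Let $F_1,\dots,F_K$ be any partition, with each fit excluding its own fold. Singleton folds give leave-one-out fitting. Put $s_{kl}=\sum_{h\in F_k}s_h(F_l)$.

**Proposition 3.3 (A bound from refitting).** *For any number and sizes of folds,*

$$
\kappa_H\le\bar a^2+\frac1H\sum_{k\ne l}\sqrt{s_{kl}s_{lk}} .
\tag{3.4}
$$

*Proof.* If $h\in F_k$ and $y_{hS}>0$, then $S\cap F_k=\{h\}$. Thus $x_{kS}=\sum_{h\in F_k}y_{hS}$ has at most one nonzero term, and $\sum_{k,S}x_{kS}^2=H\bar a^2$. For $k\ne l$, the product $x_{kS}x_{lS}$ vanishes unless $S$ meets both folds. Cauchy–Schwarz and (2.4) give $\sum_Sx_{kS}x_{lS}\le\sqrt{s_{kl}s_{lk}}$. Expanding $H\kappa_H=\sum_S(\sum_kx_{kS})^2$ proves the claim. ∎

By (2.4), $s_h(B)\le a_h^2$ and $s_h(B)\le\sum_{i\in B}s_h(\{i\})$. Replacing the geometric means in (3.4) by arithmetic means therefore gives

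$$
\kappa_H\le\min\Big\{K\bar a^2,\ \ \bar a^2+H^{-1}\sum_{h,i}s_h(\{i\})\Big\}.
\tag{3.5}
$$

The two terms correspond to the two conditions of Bayle et al. (2020).

A learned cutoff shows that both can fail while the index vanishes. Let $p_h=1/2$ and $\hat c_h=1\{\sum_{i\ne h}R_i\ge h\}$, with reference $E\hat c_h$ and singleton folds. For independent Binomial$(H-1,1/2)$ variables $X,X'$, we have $\sum_ha_h^2=E|X-X'|/2$. Hence $\bar a^2$ has order $H^{-1/2}$.

For $i\ne h$, $s_h(\{i\})=\pi_h/4$, where $\pi_h=\Pr\{\mathrm{Bin}(H-2,1/2)=h-1\}$. The two terms in (3.5) thus tend to infinity and to $1/4$. However, Cauchy–Schwarz with weights $1+(h-H/2)^2/H$ gives $\sum_h\sqrt{\pi_h}=O(H^{1/4})$. Equation (3.4) then yields $\kappa_H=O(H^{-1/2})$.

## 4 Choosing the training sets

### 4.1 Mutual groups and admissible weights

A *training scheme* assigns to each household a deterministic set $N_h$ not containing $h$. A learner follows the scheme if $\hat f_h$ uses only $W$ and the masks in $N_h$. A nonempty set $C$ is *mutual* if $C\setminus h\subseteq N_h$ for every $h\in C$. In particular, singletons are mutual. Positive weights $\lambda_h$ are *admissible* if

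$$
\sum_{h\in C}\lambda_h^{-1}\le1\qquad\text{for every mutual set }C .
\tag{4.1}
$$

For prediction tolerances $\tau_h\ge0$, put $\bar\tau^2=H^{-1}\sum_h\tau_h^2$ and

$$
\Lambda_H(\tau)=\inf_{\lambda\text{ admissible}}\frac1H\sum_h\lambda_h\tau_h^2 .
\tag{4.2}
$$

**Theorem 4.1 (Criterion at given tolerances).** *Every learner following the scheme satisfies $\kappa_H\le\Lambda_H(a)$. Suppose that $\Omega\ne0$, the $\tau_h$ are uniformly bounded and $\bar\tau\to0$. Then (2.2) holds for every learner that follows the scheme and has $a_h\le\tau_h$ if and only if $\Lambda_H(\tau)\to0$.*

*Proof.* If $y_{hS}>0$, then $S\setminus h\subseteq N_h$. For fixed $S$, the households with $y_{hS}>0$ therefore form a mutual set, or there are none. Cauchy–Schwarz and (4.1) give $(\sum_hy_{hS})^2\le\sum_h\lambda_hy_{hS}^2$. Summing over $S$ proves the bound, and Theorem 3.1 gives sufficiency.

For necessity, let $I=\{h:\tau_h>0\}$. Minimize $\sum_{h\in I}\tau_h^2/t_h$ over positive $t_h$, subject to $\sum_{h\in C}t_h\le1$ for all mutual $C\subseteq I$. A minimizer exists because $t_h\le1$ and the objective diverges as any $t_h$ tends to zero. The minimum equals $H\Lambda_H(\tau)$. Indeed, any feasible $t$ gives admissible reciprocal weights $(1-\delta)t_h$ on $I$ and $\delta/H$ elsewhere, for every $0<\delta<1$.

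The constraints are linear, so the minimizer has Lagrange multipliers $\nu_C\ge0$ with

$$
\frac{\tau_h^2}{t_h^2}=\sum_{C\ni h}\nu_C,\qquad\nu_C\Big(1-\sum_{h\in C}t_h\Big)=0 .
$$

Define an array by $y_{hC}=t_h\sqrt{\nu_C}$ for $h\in C$ with $C\subseteq I$ mutual, and by zero otherwise. Then $\sum_Cy_{hC}^2=\tau_h^2$, and

$$
\sum_C\Big(\sum_{h\in C}y_{hC}\Big)^2=\sum_C\nu_C\sum_{h\in C}t_h=\sum_{h\in I}\frac{\tau_h^2}{t_h}=H\Lambda_H(\tau).
$$

Lemma B.1 turns this array into a learner that follows the scheme and meets the tolerances. That learner violates (2.2) unless $\Lambda_H(\tau)\to0$. ∎

Call $K_{\rm eff}=\Lambda_H(1,\dots,1)$ the *effective number of folds*. With a common tolerance $\tau$, the criterion is $K_{\rm eff}\tau^2\to0$. Constant weights show that $K_{\rm eff}$ is at most the size of the largest mutual set.

If no two households train on each other, then $K_{\rm eff}=1$ and $\kappa_H=\bar a^2$. The raw variance is then exactly unbiased by (3.2). Such a scheme may contain longer cycles and need not admit a sequential ordering.

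### 4.2 When convergence alone is enough

TPD's theorem requires no convergence rate. The next result identifies all schemes that share this property.

**Theorem 4.2 (Schemes requiring no rate).** *Suppose that $\Omega\ne0$. Conclusion (2.2) holds for every learner following a given sequence of schemes if and only if admissible weights can be chosen for each $H$ so that*

$$
\lim_{L\to\infty}\limsup_{H\to\infty}\frac1H\sum_h(\lambda_h-L)_+=0 .
\tag{4.3}
$$

Appendix C.1 gives the proof. For ordinary folds, where $N_h$ is the complement of the fold containing $h$, both criteria have closed forms.

**Corollary 4.3 (Folds of arbitrary sizes).** *For ordinary folds of sizes $n_1\ge n_2\ge\cdots$,*

$$
\Lambda_H(\tau)=\frac1H\Big\{\sum_k\Big(\sum_{h\in F_k}\tau_h^2\Big)^{1/2}\Big\}^2 .
\tag{4.4}
$$

*If $\Omega\ne0$, then (2.2) holds for every learner following these folds if and only if*

$$
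\lim_{L\to\infty}\limsup_{H\to\infty}\sum_{k>L}\sqrt{n_k/H}=0 .
\tag{4.5}
$$

*Proof.* The mutual sets are those with at most one member in each fold. Thus (4.1) says that $\sum_kt_k\le1$, where $t_k=\max_{h\in F_k}\lambda_h^{-1}$. It is optimal to use constant weights within each fold. Minimizing over the $t_k$ by Cauchy–Schwarz gives (4.4).

If $a_h\le b$, then (4.4) gives $\Lambda_H(a)^{1/2}\le\sqrt L\,\bar a+b\sum_{k>L}\sqrt{n_k/H}$. Hence (4.5) is sufficient.

If (4.5) fails, there are $c>0$, a subsequence and $L_H\to\infty$ with $r_H:=\sum_{k>L_H}\sqrt{n_k/H}\ge c$. Set $\tau_h=\min(1,1/r_H)$ in these folds, and set $\tau_h=0$ elsewhere and off the subsequence. Since $n_k/H\le1/k$, the folds contain a fraction at most $r_H/\sqrt{L_H}$ of the panel. Along the subsequence, $\bar\tau^2\le L_H^{-1/2}$ and $\Lambda_H(\tau)=\min(r_H^2,1)$. Theorem 4.1 supplies a learner that violates (2.2). ∎

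For example, folds of sizes $H/2,H/4,\dots,1,1$ require no rate, although their number grows. A fixed number of folds may be supplemented by $r$ singleton folds exactly when $r=o(\sqrt H)$.

### 4.3 How much data must be withheld

Let $\bar\ell=H^{-1}\sum_h(H-|N_h|)$ be the mean number of households withheld from a fit, including the household being predicted. Put $A_H=\sum_h\tau_h^{2/3}$.

**Theorem 4.4 (Least withholding).** *Every scheme satisfies*

$$
\Lambda_H(\tau)\ge\frac{A_H^3}{H^2(2\bar\ell-1)},\qquad\text{and in particular}\qquad K_{\rm eff}\ge\frac H{2\bar\ell-1}.
\tag{4.6}
$$

*For each $\tau$ and each $\ell\ge2$, some partition into ordinary folds has $\bar\ell\le\ell$ and*

$$
\Lambda_H(\tau)^{1/2}\le\bar\tau+\Big(\frac{6A_H^3}{H^2\ell}\Big)^{1/2}.
\tag{4.7}
$$

*Under the assumptions of Theorem 4.1, given budgets $\ell_H\ge2$, there are therefore schemes with $\bar\ell\le\ell_H$ that guarantee (2.2) for all learners with $a_h\le\tau_h$ if and only if $A_H^3/(H^2\ell_H)\to0$.*

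Appendix C.2 gives the proof. With a common tolerance $\tau$, the withheld fraction must be of larger order than $\tau^2$. With unequal tolerances, the construction places the households with larger tolerances in larger folds.

The second inequality in (4.6) is attained. Start with $K$ folds of equal size $n$. For each pair within a fold, add exactly one member to the other's training set. This creates no mutual pair, so $\Lambda_H$ is unchanged and $K_{\rm eff}=K$. The mean number withheld falls from $n$ to $(n+1)/2$, giving equality.

For odd $n$, one can arrange each fold in a circle and withhold each household together with the next $(n-1)/2$ members. With five folds, every fit then uses about 90% of the panel instead of 80%, under the same criterion. The cost is a separate fit or update for each household. Table 1 compares this scheme with others.

**Table 1: Training schemes and their guarantees.**

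| Scheme | Mean number withheld | $K_{\rm eff}$ | Convergence alone suffices |
|---|---|---|---|
| $K$ equal folds | $H/K$ | $K$ | Exactly when $K$ is bounded |
| $K$ equal folds, one-way training within folds | $(H/K+1)/2$ | $K$ | Exactly when $K$ is bounded |
| One-way training for every pair | $(H+1)/2$ | $1$ | Yes |
| Independent random half-samples | About $H/2$ | Order $\log H$ | No |
| Leave-one-out | $1$ | $H$ | No |

The last column assumes $\Omega\ne0$ and uses the fact that (4.3) forces $K_{\rm eff}$ to be bounded. In the fourth row, each $i\ne h$ enters $N_h$ independently with probability $1/2$, and the scheme is then held fixed. Mutual pairs form a random graph with edge probability $1/4$. With probability tending to one, its cliques have size $O(\log H)$ and its vertices can be partitioned into $r=O(H/\log H)$ cliques (Grimmett and McDiarmid, 1975). The first fact gives the upper bound on $K_{\rm eff}$. The second gives $\sum_h\lambda_h^{-1}\le r$, so Cauchy–Schwarz gives $K_{\rm eff}\ge H/r$.

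## 5 Conclusion

For bounded convergent predictions under independent masking, a vanishing overlap index is sufficient for the normal limit and the raw Wald interval. When the limiting covariance is nonzero, it is also necessary throughout any class defined by upper bounds on mean-square distances and sensitivities. A fixed number of folds is one way to make the index vanish.

The guarantee of a training scheme depends on its mutual groups. Schemes that each use half the panel can have one, two or order $\log H$ effective folds. One-way training within folds returns half of the withheld data without changing the guarantee.

The counterexamples are randomized and are built for the given reference and scheme. They show what the assumptions permit and do not predict failure for a particular regression method. The results do not cover dependent masks, estimated observation probabilities or learners without a deterministic reference. The index is a property of the fitting rule over repeated masks, and we do not claim that it can be verified from one incomplete panel.

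## A Variance calculations and the normal limit

This appendix proves Theorem 3.1. Put $\xi_h=R_h/p_h-1=\sqrt{w_h}\,\chi_{\{h\}}$, so that

$$
T_R(m)-\theta_F=H^{-1}\sum_h\xi_h(q_h-m_h).
\tag{A.1}
$$

Since $m_h^*$ is independent of $R_h$, the estimator is unbiased.

### A.1 Finite-sample bounds

Write $m_h^*-m_h^0=\Delta_h+\zeta_h$, where $\Delta_h=\hat c_h-c_h^0$. Given $(R,W)$, the $\zeta_h$ are independent and centered, with

$$
E(\|\zeta_h\|^2\mid R,W)\le M^{-1}E_U\|\hat f_h(U)-f_h^0(U)\|^2 .
$$

The right side does not depend on $R_h$. Hence $E\|\sum_h\xi_h\zeta_h\|^2\le\bar wH\epsilon_H/M$. The sum $\sum_h\xi_h\zeta_h$ is also orthogonal to

$$
\sum_h\xi_h\Delta_h=\sum_S\chi_S\sum_{h\in S}\sqrt{w_h}\,\beta_{hS}(W).
$$

By Parseval's identity and Minkowski's inequality, this last expression has second moment at most $\bar wH\kappa_H$. Together with (A.1), these bounds prove (3.1).

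For (3.2), expand $H^2\operatorname{Cov}\{T_R(m^*)\}$ using (A.1). The diagonal terms sum to

$$
\sum_hw_hE(q_h-m_h^*)(q_h-m_h^*)^\top=H^2E\hat V_R(m^*).
$$

In a term with $h\ne i$, conditional independence of the draws allows $m_h^*,m_i^*$ to be replaced by $\hat c_h,\hat c_i$. The expansion of $\xi_h(q_h-\hat c_h)$ uses only sets containing $h$. The term therefore equals

$$
\sqrt{w_hw_i}\sum_{S\supseteq\{h,i\}}E\,\beta_{hS}\beta_{iS}^\top ,
$$

whose operator norm is at most $\bar w\sum_Sy_{hS}y_{iS}$. These bounds sum over $h\ne i$ to $\bar wH(\kappa_H-\bar a^2)$, proving (3.2).

### A.2 The limit

The reference calculation follows TPD. The vectors $\xi_h(q_h-m_h^0)$ are independent, centered and bounded uniformly in $M$. Their average covariance is $\Omega_H$. The Lindeberg–Feller theorem gives $\sqrt H\{T_R(m^0)-\theta_F\}\Rightarrow N_d(0,\Omega)$. The matrix $H\hat V_R(m^0)$ has mean $\Omega_H$ and entrywise variances $O(H^{-1})$, so it tends to $\Omega$ in probability.

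Boundedness gives a constant $b$ with

$$
E\,\|H\hat V_R(m^*)-H\hat V_R(m^0)\|_{\rm op}\le\frac bH\sum_hE\|m_h^*-m_h^0\|\le b\sqrt{\epsilon_H}.
$$

Thus $H\hat V_R(m^*)\to_P\Omega$ whatever the index. This matrix is bounded, so its expectation also tends to $\Omega$. When $\kappa_H\to0$, (3.1) transfers the normal limit to $T_R(m^*)$, and (3.2) gives convergence of the covariance. Slutsky's theorem gives the Wald statement. ∎

## B A learner with an additional error

This appendix supplies the construction used in Theorems 3.2 and 4.1. Let $y_h=(y_{hS})_S$ be any nonnegative vectors with $y_{hS}=0$ for $h\notin S$. Assume that their Euclidean norms are uniformly bounded and that $H^{-1}\sum_h\|y_h\|^2\to0$. Put $\kappa^y_H=H^{-1}\|\sum_hy_h\|^2$. Fix a unit vector $e$ with $\sigma^2=e^\top\Omega e>0$.

**Lemma B.1 (Construction from an array).** *There is a learner $f'$ with the following properties.*

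1. *The map $f'_h$ uses only masks in the sets $S\setminus h$ with $y_{hS}>0$. Moreover, $a'_h\le\|y_h\|$ and $s'_h(B)\le\sum_{S:(S\setminus h)\cap B\ne\emptyset}y_{hS}^2$ for every $B$.*
2. *If $\limsup_H\kappa_H^y>0$, its Wald coverage for $e^\top\theta_F$ has lower limit below $1-\alpha$ for every $0<\alpha<1$. If $\kappa_H^y\to\infty$, the coverage tends to zero.*

*Proof.* *Construction.* Let the training randomization consist of independent variables $g_S\sim N(0,1)$ and $V_i\sim\mathrm{Uniform}(-1,1)$. Put $J_i=\operatorname{sign}(R_i-p_i-V_i)$. Then $E(J_i\mid R_i)=R_i-p_i$. Hence the $J_i$ are independent fair signs, and $E\xi_iJ_i=1-p_i$. Define

$$
\Gamma_h=\sum_{S\ni h}y_{hS}\,g_S\prod_{i\in S\setminus h}J_i,\qquad f'_h(u)=f_h^0(u)+e\arctan\Gamma_h .
$$

These maps are uniformly bounded and use only the stated masks. Since $E\arctan^2\Gamma_h\le E\Gamma_h^2=\|y_h\|^2$, they satisfy (2.1) and the bound on $a_h'$.

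Redrawing $R_i$ while retaining $V_i$ gives a sign $J_i'$ with $\rho_i:=EJ_iJ_i'=E\{E(J_i\mid V_i)^2\}\in[0,1]$. Therefore

$$
\tfrac12E\{\Gamma_h(R)-\Gamma_h(R^B)\}^2=\sum_Sy_{hS}^2\Big(1-\prod_{i\in(S\setminus h)\cap B}\rho_i\Big).
$$

The arctangent is 1-Lipschitz, which completes the first assertion.

*The additional error.* Set $\gamma_S=g_S\prod_{i\in S}J_i$. The vector $\gamma$ is standard Gaussian and independent of the masks, the $V_i$ and the generation uniforms. Also $\Gamma_h=J_h\langle y_h,\gamma\rangle$. Let $m'$ be the predictions generated by $f'$, and put $Z_H=\sqrt H\,e^\top\{T_R(m^0)-\theta_F\}$. Since the arctangent is odd, (A.1) gives

$$
\sqrt H\,e^\top\{T_R(m')-\theta_F\}=Z_H-H^{-1/2}\sum_h\xi_hJ_h\arctan\langle y_h,\gamma\rangle .
$$

Replace each $\xi_hJ_h$ by its mean $1-p_h$. By independence, the resulting change has second moment at most $\bar wH^{-1}\sum_h\|y_h\|^2\to0$. The scaled error is thus $Z_H-Y_H+o_P(1)$, where

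$$
Y_H=H^{-1/2}\sum_h(1-p_h)\arctan\langle y_h,\gamma\rangle
$$

is independent of $Z_H$.

Let $z$ be the normal critical value, and put $\psi(x)=\Pr(|\sigma N-x|\le z\sigma)$ for $N\sim N(0,1)$. The distribution function of $Z_H$ converges uniformly to that of $\sigma N$. Theorem 3.1 gives $He^\top\hat V_R(m')e\to_P\sigma^2$. It follows that

$$
\text{coverage}=E\psi(Y_H)+o(1).
\tag{B.1}
$$

The function $\psi$ is even, equals $1-\alpha$ at zero and decreases strictly to zero on $[0,\infty)$.

*Spread of the additional error.* Suppose that $\kappa:=\kappa_H^y>0$. Put $v=\sum_hy_h/\sqrt{H\kappa}$ and $\mu_h=\langle y_h,v\rangle/\sqrt{H\kappa}$. Then $v$ is a unit vector, and the $\mu_h$ are nonnegative with sum one. Regard $Y_H$ as a function of $\gamma$, and let $D$ be its derivative in direction $v$. Jensen's inequality gives

$$
D=\sqrt\kappa\sum_h\frac{(1-p_h)\mu_h}{1+\langle y_h,\gamma\rangle^2}\ge\frac{\varepsilon_p\sqrt\kappa}{1+\sum_h\mu_h\langle y_h,\gamma\rangle^2}.
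$$

Consequently $ED^{-1}\le(1+\max_h\|y_h\|^2)/(\varepsilon_p\sqrt\kappa)$.

Condition on the component of $\gamma$ orthogonal to $v$. Then $Y_H$ is a strictly increasing function of a standard normal variable, with derivative $D$. For any interval $I$, a change of variables gives $E(D\,1\{Y_H\in I\})\le|I|/\sqrt{2\pi}$. Cauchy–Schwarz now yields

$$
\Pr(Y_H\in I)^2\le E(D\,1\{Y_H\in I\})\,ED^{-1}\le b\,|I|/\sqrt\kappa ,
\tag{B.2}
$$

with $b$ independent of $H$ and $I$.

Along a subsequence on which $\kappa_H^y$ is bounded away from zero, (B.2) gives a fixed $x>0$ with $\Pr(|Y_H|\le x)\le1/2$. By (B.1), coverage along that subsequence is at most $\{1-\alpha+\psi(x)\}/2+o(1)$, and $\psi(x)<1-\alpha$. If $\kappa_H^y\to\infty$, then $|Y_H|\to_P\infty$ and coverage tends to zero. ∎

Theorem 3.2 follows by applying the lemma to the array of the given learner. Its norms $a_h$ are bounded and $\bar a\to0$. By (2.4), the first assertion of the lemma is the required domination.

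## C Weights and training designs

This appendix proves Theorems 4.2 and 4.4. Given Theorem 4.1, both are statements about the deterministic program (4.2).

### C.1 Uniformly integrable weights

Suppose that (4.3) holds, and take a learner with $a_h\le b$. Theorem 4.1 gives

$$
\kappa_H\le L\bar a^2+b^2H^{-1}\sum_h(\lambda_h-L)_+ .
$$

Letting $H$ and then $L$ increase proves sufficiency.

Conversely, suppose that (2.2) holds for every learner following the schemes. By Theorem 4.1,

$$
\Lambda_H(\tau)\to0\quad\text{whenever }0\le\tau_h\le1\text{ and }\bar\tau\to0 .
\tag{C.1}
$$

Define $G_H(L)=\inf_\lambda H^{-1}\sum_h(\lambda_h-L)_+$, where the infimum is over the convex set of admissible weights. For a function affine in each of two finite-dimensional arguments ranging over convex sets, one of them compact, the infimum and supremum may be interchanged (Sion, 1958). Writing $\bar v=H^{-1}\sum_hv_h$, we obtain

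$$
G_H(L)=\inf_\lambda\max_{v\in[0,1]^H}\frac1H\sum_hv_h(\lambda_h-L)=\sup_{v\in[0,1]^H}\{\Lambda_H(\sqrt v)-L\bar v\}.
$$

We claim that $\lim_L\limsup_HG_H(L)=0$. Otherwise there are $c>0$, increasing indices $H_j$ and vectors $v^{(j)}$ with $\Lambda_{H_j}(\sqrt{v^{(j)}})\ge c+j\bar v^{(j)}$. Whenever $\bar v^{(j)}>1/j$, divide $v^{(j)}$ by $j\bar v^{(j)}$. By homogeneity, the resulting vectors have mean at most $1/j$ and $\Lambda_{H_j}$-value at least $\min(c,1)$. Using zero tolerances at the other indices contradicts (C.1).

It remains to find weights that serve every $L$ at once. For $j\ge1$, choose $L_j$ and admissible weights $\lambda^{(j)}$, depending on $H$, with

$$
\limsup_HH^{-1}\sum_h(\lambda_h^{(j)}-L_j)_+\le4^{-j}.
$$

Define $\lambda_h^{-1}=\sum_{j\ge1}2^{-j}/\lambda_h^{(j)}$. These weights satisfy (4.1), and $\lambda_h\le2^j\lambda_h^{(j)}$ for every $j$. Hence $\limsup_HH^{-1}\sum_h(\lambda_h-2^jL_j)_+\le2^{-j}$, which proves (4.3). ∎

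### C.2 Bounds on withheld data

Let $d_h$ count the households $i\ne h$ for which $\{h,i\}$ is not mutual. Each such pair requires at least one exclusion, so $\sum_h(1+d_h)\le H(2\bar\ell-1)$.

Order the households uniformly at random, and select $h$ if it precedes all $d_h$ of these households. The selected set is mutual and contains $h$ with probability $1/(1+d_h)$. Taking expectations in (4.1) gives $\sum_h\{\lambda_h(1+d_h)\}^{-1}\le1$. Hölder's inequality with three factors then gives

$$
A_H^3\le\Big(\sum_h\lambda_h\tau_h^2\Big)\Big(\sum_h(1+d_h)\Big)\Big(\sum_h\frac1{\lambda_h(1+d_h)}\Big)\le H(2\bar\ell-1)\sum_h\lambda_h\tau_h^2 .
$$

This proves (4.6).

For (4.7), singleton folds suffice if $A_H=0$. Otherwise put $r=\sqrt{H\ell/6}$ and $c=r^2/A_H$, and order the households by decreasing tolerance. Place the first $n_0=\lceil r\rceil$ households in $F_0$. For $k\ge1$, let $x_k$ be the value of $\tau_h^{2/3}$ at the first unassigned household, and place the next $n_k=\max(1,\lceil cx_k\rceil)$ households in $F_k$. Stop when all are assigned. Only the last fold can be smaller than its nominal size $n_k$.

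If $F_1$ exists, then $x_1\le A_H/n_0$, so $cx_1\le r$. The nominal sizes are therefore nonincreasing. Every member of $F_{k-1}$ has $\tau_h^{2/3}\ge x_k$, and hence

$$
\sum_{k\ge1}n_kx_k\le\sum_{k\ge1}\sum_{h\in F_{k-1}}\tau_h^{2/3}\le A_H .
\tag{C.2}
$$

We have $n_0(n_0-1)\le2r^2$, and $n_k-1\le cx_k$ for $k\ge1$. Since $\ell\ge2$,

$$
H\bar\ell=\sum_k|F_k|^2\le H+2r^2+cA_H=H+H\ell/2\le H\ell .
$$

Finally, $n_k\ge cx_k$ and (C.2) give

$$
\sum_{k\ge1}\Big(\sum_{h\in F_k}\tau_h^2\Big)^{1/2}\le\sum_{k\ge1}n_kx_k\sqrt{x_k/n_k}\le A_H/\sqrt c=A_H^{3/2}/r .
$$

The corresponding term for $F_0$ is at most $\sqrt H\,\bar\tau$. Substitution in (4.4) proves (4.7). The last assertion of Theorem 4.4 follows from (4.6), (4.7) and Theorem 4.1. ∎

## References

Alon, N. and Spencer, J. H. (2016). *The Probabilistic Method*, 4th edition. Wiley.

An, Z., Dagdoug, M., Haziza, D. and Tillé, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.

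Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems* 33.

Breidt, F. J. and Opsomer, J. D. (2017). Model-assisted survey estimation with modern prediction techniques. *Statistical Science* 32.

Butler, S., Hajiaghayi, M. T., Kleinberg, R. D. and Leighton, T. (2008). Hat guessing games. *SIAM Journal on Discrete Mathematics* 22.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* 21.

Csiszár, I., Körner, J., Lovász, L., Marton, K. and Simonyi, G. (1990). Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica* 10.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9.

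Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Grimmett, G. R. and McDiarmid, C. J. H. (1975). On colouring random graphs. *Mathematical Proceedings of the Cambridge Philosophical Society* 77.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

Lu, X., Shi, L., Liu, H. and Ding, P. (2025). Conditional cross-fitting for unbiased machine-learning-assisted covariate adjustment in randomized experiments. arXiv:2508.15664.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

TPD. *Target-preserving diagnostics*. Source manuscript, cited by its running title.

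Velez, A. (2024). Debiased machine learning with many cross-fitting folds. arXiv:2411.01864.

Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Evaluation Review* 42.
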